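# Hierarchical Monte-Carlo Planning without Action Gaps: Smoothed Complexity at Every Depth

Claude

*Autonomous unpublished manuscript*

## Abstract

A task hierarchy is meant to make sample-based planning feasible over long horizons. The usual target, a recursively optimal policy, is unstable: a near tie in one subtask can change the problem faced by all its ancestors. We show that generic pseudo-rewards remove this obstacle. Consider any MDP with a generative model and a hierarchy of depth $D$, in which each task has at most $K$ children, makes at most $H$ calls, and earns bounded rewards. Add independent random bonuses of size $\sigma$, indexed by call position. The value of the exact recursively optimal policy of the perturbed problem can then be estimated to expected error $\varepsilon$ with $(2K/\delta)^{O(HD)}(\sigma^{D-1}\varepsilon)^{-2-\delta}$ simulator calls, for any $\delta\in(0,1]$. For fixed $K,H,\sigma,\delta$ this is polynomial in the horizon $H^D$, and the exponent of $\varepsilon$ does not depend on the depth. The exponents of $\varepsilon$ and $\sigma$ are optimal as $\delta\to0$. For unperturbed problems whose action gaps obey a margin condition with exponent $\alpha\le1$, we prove that the minimax cost at fixed $K,H,D$ is $\varepsilon^{-2/\alpha^{D-1}+o(1)}$.

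## Introduction

Monte-Carlo planners such as sparse sampling (Kearns, Mansour, and Ng 2002), UCT (Kocsis and Szepesvári 2006) and POMCP (Silver and Veness 2010) never enumerate the state space, but their worst-case cost is exponential in the horizon. Vien and Toussaint (2015) proposed nesting such searches along a MAXQ task hierarchy (Dietterich 2000), so that each search looks only a few calls ahead. For two levels they stated an $O(\log n/n)$ bound on the bias at the root after $n$ simulations. Their work raises a general question: can a planner that only samples keep the ordinary Monte-Carlo rates through a hierarchy of any depth, at a cost polynomial in the horizon?

The difficulty is specific to hierarchies. In flat planning, confusing two nearly equal actions hardly changes any value. In a hierarchy, two choices that are nearly equal for a subtask can leave its parent in very different states. Every level therefore adds a discontinuity. A uniform lower bound on action gaps would avoid the problem, but such a bound typically fails for continuous states or beliefs.

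In this paper we answer the question positively in the sense of smoothed analysis. Our planner has a single parameter, its effort. After a small random change of the pseudo-rewards, it evaluates the exact recursively optimal policy of the changed problem at nearly the rate $n^{-1/2}$. With $n$ expected simulator calls, it follows that policy for an entire episode except with probability nearly $1/n$. Both statements hold at every depth, with no regularity assumption on the dynamics. The constants are polynomial in the horizon when the branching, the number of calls per task and the size of the perturbation are fixed.

We also prove lower bounds with the same exponents, and determine the minimax exponent of unperturbed problems under a margin condition. Below the critical margin exponent, which is the one that smoothing produces, the cost exponent grows exponentially with the depth.

## Related Work

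Recursive optimality and pseudo-rewards come from Dietterich (2000). Bai, Wu, and Chen (2012) and Vien and Toussaint (2015) used them for online planning. The latter's bias bound is modelled on the analysis of UCT, whose constants depend on action gaps. Recent sample complexity results for hierarchical learning (Jonsson et al. 2026) concern finite state spaces.

Flat planning has gap-dependent bounds (Jonsson et al. 2020), and bounds based on multilevel Monte Carlo (Giles 2008) due to Beck et al. (2025) and Belomestny (2026a; 2026b). Multilevel methods also treat expectations nested to any fixed depth (Syed and Wang 2023; Şen, Hu, and Kuhn 2026). These multilevel results rely on continuity of the maps between levels.

The closest methods treat a single discontinuity by refining only the samples that fall near it (Broadie, Du, and Moallemi 2011; Giles and Haji-Ali 2019; Haji-Ali, Spence, and Teckentrup 2021). The multilevel versions reach cost $\varepsilon^{-2}$ up to logarithms, under density and moment assumptions. We use the same principle. Our contribution is a guarantee that survives composition, even though the error and the cost of a subtask's search are large on the same rare events. To our knowledge, this is the first near-$\varepsilon^{-2}$ bound for discontinuous decisions nested to arbitrary depth without a gap assumption.

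Several other ingredients are borrowed:

- Smoothed analysis is due to Spielman and Teng (2004). Christ and Yannakakis (2022) applied it to policy iteration.
- Random thresholds stabilize approximate computations in Saks and Zhou (1999) and in replicable statistics (Impagliazzo et al. 2022), where expected cost nearly linear in the inverse failure probability is known (Hopkins et al. 2024).
- We turn a number into a coin by comparing it with a uniform variable, as in Łatuszyński et al. (2011).
- Our estimator combines a stopping rule in the style of Dagum et al. (2000) with a standard self-normalized supermartingale (see Howard et al. 2021).
- Margin conditions on action gaps appear in Farahmand (2011).

## Background

### MDP and POMDP

An MDP has a standard Borel state space, finitely many primitive actions, a discount $\gamma\in(0,1]$ and a start state $s_0$. A *simulator call* at $(s,a)$ returns an independent sample from $P(\cdot\mid s,a)$. Cost is the number of such calls. Random rewards are treated as part of the next state, and all given functions are measurable.

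A POMDP is covered whenever beliefs can be sampled and updated exactly. The belief and the last observation serve as the state. A transition is simulated by sampling a hidden state, calling the generative model and updating the belief. Bayesian reinforcement learning with Dirichlet priors is one example.

### MAXQ

Primitive actions have level 0. A compound task has at most $K$ numbered children, all of lower level, and the root has level $D$. A task makes at most $H$ calls, so the horizon is at most $T=H^D$. We take $K,H\ge2$.

Before its $h$-th call, task $i$ in state $s$ has a known set of available children, and it terminates if this set is empty. Every call of an available child takes at least one primitive step. A call produces a trajectory $\xi$ with $|\xi|$ steps and last state $s(\xi)$. The caller receives a known payment $r_i(\xi)\in[-1,1]$, for instance the rescaled sum of the rewards and pseudo-rewards along $\xi$.

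The *address* $u$ of an invocation is the sequence of call numbers leading to it from the root. We add a known pseudo-reward, the *bonus* $\theta_{u,h,k}\in[0,1]$, for selecting child $k$ at call $h$ of address $u$. There are at most $2KT$ bonuses, and they do not depend on the state. We also consider *shared* bonuses $\theta_{i,h,k}$, which are the same in all invocations of task $i$.

Set $V_h^{i,u}(s)=0$ if $h>H$ or no child is available. Otherwise let

$$Q_h^{i,u}(s,k)=\theta_{u,h,k}+\mathbb E\big[r_i(\xi)+\gamma^{|\xi|}V_{h+1}^{i,u}(s(\xi))\big],\qquad V_h^{i,u}(s)=\max_kQ_h^{i,u}(s,k).\tag{1}$$

The *recursively optimal policy* $\pi^\theta$ selects the first maximizer among the available children. In (1), $\xi$ is generated by child $k$ at address $(u,h)$ following $\pi^\theta$, so the definition proceeds upward through the levels. The bracket in (1) lies in $[-2H,2H]$.

We write $v^\theta$ for the root's value at $s_0$. The *gap* of a decision is the difference between its two largest $Q$-values, or $\infty$ if fewer than two children are available.

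If all bonuses are at most $\sigma$, then under $\pi^\theta$ every invocation is within $H\sigma$ of optimal for its original payments, from every state, given the policies of its descendants. However, $v^\theta$ need not be close to $v^0$.

## A Task Hierarchy as a Hierarchy of Coins

We first rewrite (1) so that values and decisions become the same kind of object.

**Definition 1** *A* program *is a randomized procedure with boundedly many steps, each of which is a random draw, a simulator call or a question. A* coin *is a program with output in $\{0,1\}$. A* question *$q=(f;X_1,\dots,X_m)$ consists of coins of smaller nesting depth and a known function $f$ from $\mathbb R^m$ to a finite set. Its* true answer *is $f(\mu)$, where $\mu_k$ is the mean output of the ideal run of $X_k$. The* ideal run *of a program receives only true answers.*

**Definition 2** *Numbers $\Delta_1,\dots,\Delta_m\in[0,\infty]$ are* margins *of $q$ if $f(x)=f(\mu)$ whenever $|x_k-\mu_k|<\Delta_k$ for all $k$.*

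A hierarchy gives two families of programs.

The program $\mathrm{Exec}(i,u,s)$ executes task $i$ from $s$. For a primitive action it is one simulator call. For a compound task, before call $h$ in the current state $s'$, it asks the *choice question* with coins $X_h^{i,u}(s',k)$ and

$$f(x)=\arg\max_k\{\theta_{u,h,k}+4Hx_k\}.$$

It then executes the selected child.

The coin $X_h^{i,u}(s,k)$ executes child $k$ from $s$, obtains $\xi$, draws $U$ uniformly from $[-2H,2H]$, and outputs

$$\mathbf 1\big\{U<r_i(\xi)+\gamma^{|\xi|}V_{h+1}^{i,u}(s(\xi))\big\}.\tag{2}$$

Its mean $\mu_k$ satisfies

$$Q_h^{i,u}(s,k)=\theta_{u,h,k}+4H\mu_k-2H.\tag{3}$$

If task $i$ has terminated, (2) is computed directly. Otherwise, by (3), it is a known function of the means of the coins $X_{h+1}^{i,u}(s(\xi),\cdot)$. We call it a *value question*.

The ideal run of Exec follows $\pi^\theta$. A choice question has margins $\Delta_k=\mathrm{gap}/(8H)$. For a value question, the distance between the two sides of the inequality in (2), divided by $4H$, is a margin for every coin. Over the draw of $U$, this margin is at most $y$ with probability at most $2y$.

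## Hierarchical Multilevel Planning

The planner replaces true answers by statistical tests that may abstain, written $\bot$. Each procedure takes an integer *effort*.

Programs and questions have *unit costs*. For a question, $b(q)=48\sum_kb(X_k)$. For a program, $b(X)\ge1$ is an upper bound on its number of direct simulator calls plus the unit costs of its questions, whatever answers it receives.

For the hierarchy we use costs $b_d$ for Exec and $b_{d,h}$ for coins at level $d$, defined by $b_0=1$, $b_{d,H+1}=0$ and

$$b_{d,h}=b_{d-1}+48Kb_{d,h+1},\qquad b_d=H(b_{d-1}+48Kb_{d,1}).$$

They do not depend on $\theta$, and they are at most $(98K)^{HD}$.

**Algorithm 1** RUN(program $X$, effort $l$)

1. Carry out $X$, answering each question $q$ by an independent call of DECIDE$(q,l)$.
2. If an answer is $\bot$, stop, report an abstention and output 0.

**Algorithm 2** ROUND(coin $X$, effort $j$)

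1. For $l=0,\dots,j$, draw $2^{j-l}$ independent copies $W_{l,1},W_{l,2},\dots$ of $Y_l-Y_{l-1}$. Here $Y_l$ is the output of RUN$(X,l)$ and $Y_{-1}=0$. The two runs in a difference share the program's own draws and simulator outcomes for as long as their answers agree.
2. Let $R=\sum_{l,t}2^{l-j}W_{l,t}$ and $S=\sum_{l,t}4^{l-j}W_{l,t}^2$.
3. Let $I$ indicate that the single run at effort $j$ abstained.
4. Let $N$ be the number of simulator calls used, divided by $b(X)4^j$.
5. Return $R$ and the *charge* $G=S+I+N+2^{-j}$.

**Algorithm 3** ESTIMATE(coin $X$, effort $j$)

1. Perform five blocks. Each block repeats ROUND$(X,j)$ independently until the charges in that block sum to at least 1.
2. Return the total number $M$ of rounds and the average $\hat\mu$ of their values $R$.

**Algorithm 4** TEST and DECIDE(question $q$, effort $J$)

TEST:

1. For $j=0,\dots,J$:
   - Let $(\hat\mu_k,M_k)=\text{ESTIMATE}(X_k,j)$ for each $k\le m$, and let $t_j=300(m+J-j)$.
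   - If $f$ is constant on the box $\prod_k[\hat\mu_k-t_j/M_k,\ \hat\mu_k+t_j/M_k]$, return that constant.
2. Return $\bot$.

DECIDE: run TEST twice independently. Return the result if the two agree, and $\bot$ otherwise.

To *act* with effort $J$, the agent applies RUN to the root's Exec program, taking its primitive steps in the real environment. After an abstention it continues arbitrarily, without further planning. It *departs* from $\pi^\theta$ if any choice in the episode, at any level, differs from that of $\pi^\theta$.

To *evaluate*, the planner applies ESTIMATE with effort $J$ to the root's first coins at $s_0$, inserts the results in (3) and takes the maximum.

Two features make these procedures compose. First, the repeated test makes false answers no more likely than abstentions. A parent cannot see its children's mistakes, but it can count their abstentions. Second, variance, abstentions and computation all draw on one budget. When the children are hard, the parent stops early with a wide interval, so its cost stays bounded.

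## Theoretical Results

Throughout, $C$ denotes an absolute constant that may change between occurrences. Complete proofs are in the supplementary material below.

**Theorem 1** *Fix any MDP and hierarchy as above, and let $\sigma,\delta,\varepsilon,\eta\in(0,1]$. Then draw the bonuses $\theta_{u,h,k}$ independently and uniformly from $[0,\sigma]$. Put $\Lambda=(2K/\delta)^{CHD}$. For suitable efforts, which do not depend on the MDP, the following hold.*

*(a) The evaluation satisfies $\mathbb E|\hat v-v^\theta|\le\varepsilon$ and uses at most $\Lambda(\sigma^{D-1}\varepsilon)^{-2-\delta}$ simulator calls.*

*(b) The agent departs from $\pi^\theta$ with probability at most $\eta$. Its expected number of simulator calls over the episode is at most $\Lambda\,\eta\,(\sigma^D\eta)^{-2-\delta}$.*

*Probabilities and expectations include the draw of $\theta$.*

Since $D=\log_HT$, both bounds are polynomial in $T$ for fixed $K,H,\sigma,\delta$. For a fixed hierarchy and fixed $\sigma$, taking $\delta=1/\ln(e/\varepsilon)$ gives cost $\varepsilon^{-2}$ up to logarithms.

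By (b), the return of one simulated episode has bias $O(n^{-1+\delta})$, on average over $\theta$, at expected cost $n$. This is nearly the rate that Vien and Toussaint stated for two levels.

The same exponents hold for almost every individual problem, even when all invocations of a task use the same bonuses.

**Theorem 2** *Fix any MDP and hierarchy as above. For Lebesgue-almost every vector of shared bonuses in $[0,1]$ and every $\delta>0$, suitable efforts give:*

- *root-mean-square error $\varepsilon$ with $O(\varepsilon^{-2-\delta})$ calls;*
- *departure probability $\eta$ with $O(\eta^{-1-\delta})$ expected calls.*

*The implied constants depend on the problem, on $\theta$ and on $\delta$.*

The next result shows that the exponents of Theorem 1 are optimal. It also shows that sharing bonuses destroys the polynomial dependence on $T$.

**Theorem 3** *Let $H=2$, $K=3$, $D\ge2$, $0<\sigma\le1/2$ and $0<\varepsilon,\eta\le1/8$. The following bounds apply to the worst-case expected number of calls of any planner, even one that knows $\theta$.*

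*(a) The accuracy of Theorem 1(a) on all problems requires $\frac1{96}\big((2\sigma)^{D-1}\varepsilon\big)^{-2}$ calls.*

*(b) The reliability of Theorem 1(b) on all problems requires $\frac1{24}\,\eta\,\big((2\sigma)^D\eta\big)^{-2}$ calls.*

*(c) With shared bonuses uniform on $[0,\sigma]$, expected error $1/4$ on all problems requires $2^T/6$ calls.*

Finally we consider $\theta=0$, where addresses play no role. A problem has *margin $(\kappa,\alpha)$* if all gaps at $s_0$ are at least $1/\kappa$ and

$$\Pr_{s'\sim P(\cdot\mid s,a)}\big(\mathrm{gap}_{i,h}(s')\le y\big)\le\kappa y^\alpha\qquad\text{for all }s,a,i,h\text{ and }y>0.\tag{4}$$

**Theorem 4** *Fix $K\ge3$, $H\ge2$, $D\ge1$, $\kappa\ge1$ and $\alpha\in(0,1]$. Over problems with margin $(\kappa,\alpha)$, the minimax number of calls for estimating $v^0$ with expected error $\varepsilon$ is*

$$\varepsilon^{-2/\alpha^{D-1}+o(1)}\qquad(\varepsilon\to0).$$

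The upper bound uses the same four algorithms, with the questions regrouped. At $\alpha=1$, depth does not affect the exponent. For $\alpha<1$, every level multiplies it by $1/\alpha$. Letting $\alpha$ tend to zero shows that no polynomial bound holds for all unperturbed problems, already with two levels.

## Discussion

A hierarchy of short tasks breaks the curse of history for recursive optimality in the smoothed sense, and it does so at essentially the accuracy exponent of plain averaging. No models of subtasks and no action gaps are needed.

The results have four limits. They concern recursive optimality, which can be far from hierarchical optimality. They concern the planner given here, and give no upper bound for H-UCT. For POMDPs they assume exact beliefs, so particle approximations are not covered. Finally, the constants are large and we report no experiments. Whether a UCB-style search that tracks abstentions attains the same rates remains open.

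## Supplementary Material

### Three Lemmas on Composition

For RUN$(X,l)$, let $p_l$ be the probability that some answer is false or $\bot$. Let $\beta_l$ be the probability of abstention, and let $c_l$ be the expected number of calls divided by $b(X)4^l$. Define the *load*

$$\varphi_l(X)=p_l+c_l.$$

Define $\varphi_l(q)$ in the same way for DECIDE$(q,l)$. Put

$$\psi_l(X)=\mathbb E\sum_q\varphi_l(q),\qquad w_j(X)=2^{-j}+\sum_{l=0}^j2^{l-j}\varphi_l(X),$$

where the first sum is over the questions asked directly in the ideal run of $X$.

We prove the three lemmas together, by induction on nesting depth. Lemmas 1 and 2 for a program use Lemma 3 for its questions. Lemma 3 uses Lemma 2 for coins of smaller depth. The bonuses are fixed throughout this subsection.

**Lemma 1** *RUN$(X,l)$ makes at most $b(X)4^l$ calls. Moreover, $p_l\le2\beta_l$ and $\varphi_l(X)\le4^{-l}+2\psi_l(X)$.*

*Proof.* The cap follows from the cap in Lemma 3 and the definition of $b(X)$.

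Couple the run with the ideal run until the first answer that is not true. At each question reached, Lemma 3 makes a false answer at most as likely as $\bot$. The first untrue answer is therefore false with at most the probability that it is $\bot$, and the latter is at most $\beta_l$. Hence $p_l\le2\beta_l$.

A union bound gives $p_l\le\mathbb E\sum_qp_l(q)$. Direct simulator calls cost at most $b(X)$. The questions up to and including the first untrue answer have expected cost at most $b(X)4^l\,\mathbb E\sum_qc_l(q)$. Later questions have expected cost at most $p_l\,b(X)4^l$. Thus $c_l\le4^{-l}+\mathbb E\sum_qc_l(q)+p_l$, which gives the last claim. ∎

**Lemma 2** *ESTIMATE$(X,j)$ makes at most $18b(X)4^j$ calls. With $Z=M|\hat\mu-\mu|$ and $w=w_j(X)$,*

$$\mathbb Ee^{Z/6}\le e^{41},\qquad\mathbb EM^{-4}\le5(4w)^4,\qquad\mathbb E(\hat\mu-\mu)^2\le Cw^2.$$

*Proof.* In each round,

$$S\le\sum_l2^{l-j}\le2,\qquad N\le\sum_l2^{j-l}(4^l+4^{l-1})4^{-j}\le5/2.$$

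So $G\le6.5$. Within a block, the values $N$ sum to at most $3.5$ and the charges to at most $7.5$. This proves the cap and bounds the total charge by $40$. Also $M\le5\cdot2^j$.

*Number of rounds.* Two coupled runs with only true answers have the same output. Hence $\Pr(W_{l,t}\ne0)\le p_l+p_{l-1}$ for $l\ge1$, and

$$\mathbb ES\le2^{-j}+3\sum_l2^{l-j}p_l,\qquad\mathbb EI\le p_j,\qquad\mathbb EN\le\tfrac32\sum_l2^{l-j}c_l.$$

Therefore $\mathbb EG\le4w$. By Markov's inequality, a block has at most $y$ rounds with probability at most $4wy$. The five blocks are independent, so $\Pr(M\le y)\le(4wy)^5$. It follows that

$$\mathbb EM^{-4}\le\int_0^\infty\min\{1,(4w)^5z^{-5/4}\}\,dz=5(4w)^4.$$

*Concentration.* Fix a sign $\pm$. In one round, consider the independent variables

$$x_{l,t}=\pm2^{l-j}W_{l,t}/6\quad(l<j),\qquad x_{j,1}=(\pm W_{j,1}-2I)/6.$$

They lie in $[-\frac12,\frac12]$, where $e^{x-x^2}\le1+x$. Consequently

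$$\mathbb E\exp\Big(\sum x_{l,t}-\sum x_{l,t}^2\Big)\le\exp\Big(\sum\mathbb Ex_{l,t}\Big)=e^{(\pm\mathbb EY_j-2\beta_j)/6}\le e^{\pm\mu/6}.$$

The last step uses $|\mathbb EY_j-\mu|\le p_j\le2\beta_j$. We have $\sum x_{l,t}=(\pm R-2I)/6$ and $\sum x_{l,t}^2\le(2S+8I)/36$. Hence

$$\mathbb E\exp\big(\pm(R-\mu)/6-G\big)\le1.$$

The product of these variables over successive rounds is a supermartingale. Stop it at the bounded time $M$. Since the total charge is at most 40, we get $\mathbb Ee^{\pm M(\hat\mu-\mu)/6}\le e^{40}$. Adding the two signs gives the first inequality. The third follows by applying Cauchy–Schwarz to $Z^2M^{-2}$. ∎

**Lemma 3** *DECIDE$(q,J)$ makes at most $b(q)4^J$ calls. It returns a false answer with at most the probability that it returns $\bot$. For any margins of $q$,*

$$\varphi_J(q)\le Cm^2\Big(4^{-J}+\sum_{k=1}^m\sum_{j=0}^J3^{j-J}\min\Big\{1,\frac{w_j(X_k)^2}{\Delta_k^2}\Big\}\Big).\tag{5}$$

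*Proof.* The two tests cost at most $2\cdot18\sum_kb(X_k)\sum_{j\le J}4^j\le b(q)4^J$.

Imagine that the estimates of all stages of a test are drawn in advance, with variables $Z_{kj}$ and $M_{kj}$ as in Lemma 2. A false answer requires some box to miss $\mu$. Its probability $p$ therefore satisfies

$$p\le\sum_{k,j}\Pr(Z_{kj}>t_j)\le m\sum_{j\le J}e^{41-50(m+J-j)}\le\tfrac12.$$

DECIDE is false with probability at most $p^2$. It returns $\bot$ whenever the first test is false and the second is not, which has probability $p(1-p)\ge p^2$.

If some $\Delta_k=0$, then (5) holds because $\varphi_J(q)\le2$. Otherwise, write $y_{kj}$ for the minimum in (5).

The box at stage $j$ is inconclusive only if $(Z_{kj}+t_j)/M_{kj}\ge\Delta_k$ for some $k$. Apply Markov's inequality to the square, then Cauchy–Schwarz and Lemma 2. The probability of this event is at most $Ct_j^2\sum_ky_{kj}$.

Suppose instead that stage $j$ returns a false answer. Let $x$ be the point of its box nearest to $\mu$. Then $f(x)\ne f(\mu)$, so $|x_k-\mu_k|\ge\Delta_k>0$ for some $k$. For that $k$, both $Z_{kj}>t_j$ and $Z_{kj}/M_{kj}\ge\Delta_k$. Lemma 2 gives

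$$\Pr(Z>t)\le Ce^{-t/6},\qquad\mathbb E\big[Z^4\mathbf 1\{Z>t\}\big]\le Ce^{-t/12}.$$

The same two inequalities now bound the probability of a false answer at stage $j$ by $Ce^{-t_j/24}\sum_ky_{kj}\le C3^{j-J}\sum_ky_{kj}$.

A test abstains only if stage $J$ is inconclusive. It pays for stage $j+1$ only if stage $j$ is inconclusive. Combining these bounds gives

$$\varphi_J(q)\le C4^{-J}+C\sum_{k,j}\big(3^{j-J}+4^{j-J}t_j^2\big)y_{kj}.$$

Finally, $4^{j-J}t_j^2\le Cm^23^{j-J}$. ∎

We will average (5) with two elementary facts. If $\Pr(\Delta\le y)\le\lambda y^\alpha$ for all $y>0$, with $0<\alpha\le1$, then for a constant $w$,

$$\mathbb E\min\{1,w^2/\Delta^2\}\le\int_0^1\lambda\,(w/\sqrt z)^\alpha\,dz\le2\lambda w^\alpha.\tag{6}$$

If $\varphi_l(X)\le A2^{-\rho l}$ for all $l$, with $A\ge1$ and $0<\rho<1$, then summing a geometric series gives

$$w_j(X)\le\frac{3A}{1-\rho}\,2^{-\rho j}.\tag{7}$$

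Since $w_j$ is affine in the loads, (7) also holds with expectations over $\theta$ in both hypothesis and conclusion.

### Proof of Theorem 1

Let $\rho=2/(2+\delta)$, so that $1-\rho\ge\delta/3$. Define

$$\|X\|=1+\sup_l2^{\rho l}\,\mathbb E_\theta\psi_l(X).$$

Let $e_d$ be the supremum of $\|\mathrm{Exec}(i,u,s)\|$ over tasks of level at most $d$, addresses and fixed states. Then $e_0=1$. Let $g_{d,h}$ be the corresponding supremum for the coins $X_h^{i,u}(s,k)$. By Lemma 1 and (7), these coins satisfy

$$\mathbb E_\theta w_j\le Cg_{d,h}2^{-\rho j}/\delta.$$

*Questions at fixed states.* Consider a value question after call $h$, with $\xi$ fixed. Average (5) over $U$, using (6) with $\lambda=2$ and $\alpha=1$. Then average over $\theta$. This gives

$$\mathbb E_{\theta,U}\,\varphi_J(q)\le(CK^3/\delta)\,g_{d,h+1}\,2^{-\rho J}.\tag{8}$$

Now consider a choice question at call $h$ of address $u$, at a fixed state. Its coins do not involve $\theta_{u,h,\cdot}$. Condition on all other bonuses, which fixes the coins' means and their quantities $w_j$. Any two $Q$-values are then within $y$ of each other with probability at most $2y/\sigma$. So the margin satisfies $\Pr(\Delta\le y)\le8HK^2y/\sigma$. By (5) and (6),

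$$\mathbb E_\theta\,\varphi_J(q)\le\frac{CHK^5}{\delta\sigma}\,g_{d,h}\,2^{-\rho J}.\tag{9}$$

*Coins.* In $X_h^{i,u}(s,k)$, the law of $\xi$ involves only bonuses at addresses beginning with $(u,h)$. For a given $\xi$, the value question involves none of these bonuses. We may therefore apply (8) conditionally on $\xi$, obtaining

$$g_{d,H}\le e_{d-1},\qquad g_{d,h}\le e_{d-1}+(CK^3/\delta)\,g_{d,h+1}.$$

Hence $g_{d,h}\le(CK^3/\delta)^He_{d-1}$.

*Executions.* The state before call $h$ can depend on the bonuses of later calls, because the task's earlier choices anticipate them. To remove this dependence, force the task's own choices to follow a sequence in $\{1,\dots,K\}^H$, stopping if a forced child is unavailable. Descendants still follow $\pi^\theta$.

Every ideal execution agrees with some forced sequence, and loads are nonnegative. Thus $\psi_l(\mathrm{Exec})$ is at most the sum, over the $K^H$ sequences, of the expected loads of the questions along the forced execution. The task's own choice questions are included in this sum.

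Under a forced sequence, the state before call $h$ involves only bonuses at addresses beginning with $(u,h')$ for $h'<h$. These are independent of all bonuses used by the $h$-th choice question and by the $h$-th child. So (9) and the definition of $e_{d-1}$ apply conditionally on that state. This gives

$$e_d\le1+HK^H\Big(e_{d-1}+\frac{CHK^5}{\delta\sigma}\max_hg_{d,h}\Big)\le\frac{(2K/\delta)^{CH}}{\sigma}\,e_{d-1}.$$

*Conclusion.* Let $\Lambda_0=(2K/\delta)^{CHD}$, with $C$ large enough. The evaluation error is at most $4H\sum_k|\hat\mu_k-\mu_k|$. Lemma 2 and the bound on $g_{D,1}$ give

$$\mathbb E|\hat v-v^\theta|\le\Lambda_0\,\sigma^{-(D-1)}\,2^{-\rho J}.$$

The cost is at most $(98K)^{HD}4^J$. Take the least $J$ for which the right side is at most $\varepsilon$. Since $2/\rho=2+\delta$, this proves (a).

Likewise, Lemma 1 gives $\mathbb E_\theta\varphi_J(\mathrm{Exec})\le\Lambda_0\sigma^{-D}2^{-\rho J}$ at the root. Take the least $J$ for which this is at most $\eta$. By the definition of the load, the departure probability is at most $\eta$ and the expected cost is at most $\eta(98K)^{HD}4^J$. This proves (b). ∎

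### Proof of Theorem 2

Draw the shared bonuses independently and uniformly from $[0,1]$. The coins of a choice question at $(i,h)$ involve only later calls of $i$ and tasks of lower level. Hence (8) and (9) remain valid, with $\sigma=1$.

Each of our programs asks at most $2T$ choice questions and one value question directly. Force all of its choices, at every level, and sum over the at most $K^{2T}$ possibilities. The forced trajectories are independent of $\theta$, so (8) and (9) apply to every question along them. Induction upward on $d$ and downward on $h$ shows that all $g_{d,h}$ and $e_d$ are finite, for $\rho$ arbitrarily close to 1.

Let $X$ be the root's Exec program or one of its first coins at $s_0$. For every $\rho'<1$ we obtain

$$\mathbb E_\theta\sum_l2^{\rho'l}\varphi_l(X)<\infty.$$

So for almost every $\theta$, we have $\varphi_l(X)=O(2^{-\rho'l})$ for all rational $\rho'\in(0,1)$ simultaneously.

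By (7) and Lemma 2, effort $J$ gives root-mean-square error $O(2^{-\rho'J})$ with $O(4^J)$ calls. It gives departure probability $O(2^{-\rho'J})$ with $O(2^{(2-\rho')J})$ expected calls. Take $\rho'$ close enough to 1. ∎

### Proof of Theorem 3

We use pairs of problems that differ only in the mean, $x$ or $-x$, of a random sign produced by one primitive action, called the *toss*. For $0<x\le1/2$, one toss has Kullback–Leibler divergence $x\ln\frac{1+x}{1-x}\le3x^2$.

Suppose a procedure identifies the problem with probability at least $3/4$ in both cases. Its two transcripts are then at total variation distance at least $1/2$. By Pinsker's inequality and the chain rule,

$$\mathbb E[\text{calls}]\ge1/(6x^2).\tag{10}$$

*The ladder.* Let $\gamma=1$. There is one task for each level, and the state records all draws and choices so far. Task 0 is the toss, which produces a sign $B_0$ with mean $x_0=\pm x$.

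Task $d\ge1$ starts with a freshly drawn offset $O_d\sim\nu$ and an independent fair sign $\zeta_d$ in the state. It makes two calls.

1. It chooses one of two primitive actions $k_d\in\{+1,-1\}$. This pays nothing and draws $(O_{d-1},\zeta_{d-1})$. Put $B_d=k_d\zeta_d$.
2. It must call task $d-1$. This pays $B_{d-1}$ if $B_d=1$, and $O_d$ if $B_d=-1$.

Nothing else is available. A primitive action used out of turn leads to a sink.

Let $x_d$ be the mean of $B_d$ under $\pi^\theta$. Let $\vartheta_d\in[-\sigma,\sigma]$ be the bonus of action $+1$ minus that of action $-1$. The bonus of the second call is common to both choices. Hence, almost surely,

$$B_d=1\iff O_d<x_{d-1}+\zeta_d\vartheta_d.\tag{11}$$

Take $\nu$ uniform on $[-2\sigma,2\sigma]$. If $|x_{d-1}|\le\sigma$, then averaging over $\zeta_d$ cancels the bonus. For every $\theta$ we get

$$x_d=x_{d-1}/(2\sigma).$$

*(a)* At the root, fix $\zeta_D=1$ and allow only $k_D=1$. Then $v^\theta$ equals $x_{D-1}$ plus known bonuses. Take $x=4\varepsilon(2\sigma)^{D-1}$. The condition $|x_{d-1}|\le\sigma$ holds for $d\le D-1$, so $x_{D-1}=\pm4\varepsilon$. By Markov's inequality, an estimate with expected error $\varepsilon$ identifies the sign with probability at least $3/4$. Now apply (10).

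*(b)* Let the root choose, draw $(O_D,\zeta_D)$ in the start state at random, and take $x=4\eta(2\sigma)^D$. Then $x_{D-1}=\pm8\eta\sigma$. The event

$$E=\{|O_D-\zeta_D\vartheta_D|<8\eta\sigma\}$$

has probability $4\eta$ and does not depend on the unknown sign. On $E$, by (11), the optimal $B_D$ equals that sign.

Given $E$, the agent's first choice therefore identifies the sign with probability at least $3/4$. By (10), its expected cost is at least $4\eta/(6x^2)$, which is the stated bound. Some fixed start state costs at least this average.

*(c)* We use a different problem, again with $\gamma=1$. Each task of level at least 2 calls the task below it twice. Task 1 is thus invoked $L=T/2$ times.

The state stores an interval, initially $[-1,1]$. Task 1 makes one call and has two options. The toss, which wins ties, pays its sign and keeps the upper half of the interval. The other action pays the midpoint and keeps the lower half. The root is paid $+1$ or $-1$ according to the last of these choices. All other payments are zero.

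Let $\vartheta$ be the shared bonus of the toss minus that of the other action. The choices of $\pi^\theta$ are the first $L$ binary digits of $(1+x_0+\vartheta)/2\in(0,1)$. For $x_0=\pm2^{-L}$ these two numbers differ by $2^{-L}$, so their $L$-th digits differ.

The root values therefore differ by 2 for every $\theta$. Expected error $1/4$ identifies the sign with probability at least $3/4$, and (10) gives $4^L/6=2^T/6$ calls. ∎

### Proof of Theorem 4

*Lower bound.* Use the ladder of Theorem 3(a) with $\theta=0$. Let $\nu$ have distribution function $(1+\operatorname{sgn}(y)|y|^\alpha)/2$ on $[-1,1]$.

The only finite gaps are $|O_d-x_{d-1}|$, at states where $O_d$ has just been drawn. An interval of length $2y$ has $\nu$-mass at most $y^\alpha$, so the problem has margin $(1,\alpha)$.

By (11), $x_d=\operatorname{sgn}(x_{d-1})|x_{d-1}|^\alpha$. For $\varepsilon\le1/8$, take $x=(4\varepsilon)^{1/\alpha^{D-1}}$. Then $v^0=\pm4\varepsilon$, and (10) gives the lower bound.

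*Upper bound.* Condition (4) controls gaps only after a transition, whereas a coin may begin with choice questions at its fixed start state. We regroup the questions so that every coin begins with a simulator call.

Let $\omega$ be a path of available children from task $i$ down to a primitive action at state $s$. Let $X_h^i(s,\omega)$ be the coin whose initial choices are forced along $\omega$. Call it a *forced coin* of the level of $i$.

By (3), $Q_h^i(s,k)$ is determined by the mean of one forced coin, the one whose path starts with $k$ and continues with the optimal first choices at $s$. Those choices are in turn determined, from the bottom up, by the means of the coins $X_1^{i'}(s,\cdot)$ of the descendants $i'$.

We can therefore pose any question about $Q_h^i(s,\cdot)$ on the family consisting of the coins $X_h^i(s,\cdot)$ and $X_1^{i'}(s,\cdot)$. Do this for all questions, recursively. The family sizes and the unit costs are bounded in terms of $K,H,D$.

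Give the coins of a descendant $i'$ the margin $\mathrm{gap}_{i',1}(s)/(8H)$. Give the coins of $i$ their previous margins. These are valid margins: within them, by induction from the bottom, no descendant's choice changes.

Fix $\rho\in(0,1)$ and put $\rho_d=\rho\alpha^{d-1}$. We claim that forced coins of level $d$ satisfy

$$\varphi_l=O(2^{-\rho_dl})\tag{12}$$

uniformly in their start state, with constants depending only on $K,H,D,\kappa,\alpha,\rho$. We use induction upward on $d$ and downward on $h$.

The ideal run of such a coin visits at most $T$ states after its start, and asks all its questions at those states. Given the past, each of these states satisfies (4). Apply Lemma 1 and (5). Apart from $O(4^{-l})$, two kinds of term arise.

- **Coins of level below $d$.** By induction and (7), they have $w_j=O(2^{-\rho_{d-1}j})$ uniformly in the state. Their margins are gaps at a visited state, divided by $8H$. Replace $w_j$ by its uniform bound, and sum over all visited states, tasks and call numbers, whether or not the question is actually asked. By (4) and (6), the expected minima in (5) total $O(2^{-\alpha\rho_{d-1}j})=O(2^{-\rho_dj})$.
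- **Coins of the same task at call $h+1$.** These occur only in the final value question, and have $w_j=O(2^{-\rho_dj})$ by induction and (7). Averaging over $U$ with (6) gives $O(2^{-\rho_dj})$ again.

The first kind is absent for $d=1$ and the second for $h=H$, which starts the induction. Summing with the weights $3^{j-l}$ proves (12).

To evaluate, apply ESTIMATE with effort $J$ to every coin in the root's family at $s_0$. Compute the root value from these estimates and clip it to $[-2H,2H]$. By (12), (7) and Lemma 2, each estimate has expected error $O(2^{-\rho_DJ})$.

The descendants' margins at $s_0$ are at least $1/(8H\kappa)$. By Markov's inequality, all their choices are correct except with probability $O(2^{-\rho_DJ})$. Hence the expected error is $O(2^{-\rho\alpha^{D-1}J})$, at cost $O(4^J)$. Since $\rho<1$ was arbitrary, the theorem follows. ∎
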